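\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ufp}{\mathrm{ufp}}
\newcommand{\ulp}{\mathrm{ulp}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\RO}{\mathrm{RO}}
\newcommand{\RU}{\mathrm{RU}}
\newcommand{\RD}{\mathrm{RD}}

\title{Even and Error-Free: A Short Parity Proof for FastTwoSum\\
under Faithful Rounding Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Park,
Lim, and Nagarakatte that makes FastTwoSum an error-free transformation
(EFT) under all faithful rounding modes. After one change of unit, the
operands are integers, and the theorem follows from a bound on their
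sum and a parity check. The proof covers subnormal numbers and a
bounded exponent range, and it uses no earlier result about
FastTwoSum. The same authors' guarantees for round-to-odd are then
derived in a few lines.
\end{abstract}

\section{Introduction}

What a floating-point addition loses to rounding can often be recovered
with two more operations. The FastTwoSum algorithm does this for
operands $a,b$ in a floating-point set $\F$, using roundings
$\circ_1,\circ_2,\circ_3$.
\[
\boxed{\begin{aligned}
&\textbf{FastTwoSum}(a,b):\\
&\quad x=\circ_1(a+b)\\
&\quad z=\circ_2(x-a)\\
&\quad y=\circ_3(b-z)\\
&\quad\textbf{return } x,y
\end{aligned}}
\]
The algorithm is an \emph{error-free transformation (EFT)} when
$x+y=a+b$. Accurate summation and extended-precision arithmetic are
built on this identity~\cite{rump,shewchuk}.

Dekker~\cite{dekker} proved the identity for binary round-to-nearest
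arithmetic with $|a|\ge|b|$. Faithful rounding, which may return either
neighbor of the exact result, is more delicate because the error
$\delta=a+b-x$ need not belong to $\F$. A line of work has supplied
conditions for this setting~\cite{linnainmaa,boldo,yang,jz}. Park, Lim,
and Nagarakatte~\cite[Theorem~2]{pln} showed that, barring overflow of
the sum, it is enough to have
\[
a\in\ulp(b)\Z\qquad\text{and}\qquad b\in 2u^2\cdot\ufp(a)\Z .
\]
Here $u=2^{-p}$ for precision $p$, and $\ulp$ and $\ufp$ are the units
in the last and first place. Their proof separates tiny sums, the two
orderings of the operands, and small and large exponent differences. It
also imports two lemmas of Jeannerod and Zimmermann~\cite{jz}, one of
which supplies the exactness of the second operation.

This paper proves the same theorem directly from the definition of $\F$.
We take the \emph{larger} of the two moduli above as the unit. Both
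operands become integers, with $|b|<2^p$ and $|a+b|<2^{2p}$. The error
$\delta$ is therefore an integer of at most $p$ bits. It follows that
$x-a=b-\delta$ has at most $p+1$ bits, and a parity check disposes of
the extra bit. Section~\ref{sec:faithful} contains this argument.
Sections~\ref{sec:ro} and~\ref{sec:app}, on which it does not depend,
recover the remaining theorems of~\cite{pln}. The statements are due to
those authors, and our contribution is the proof.

\section{Background}

\subsection{Definitions}

Fix a precision $p\ge2$ and integers $E_{min}\le E_{max}$, and put
\[
N=2^p,\qquad u=1/N,\qquad \omega=2^{E_{min}-p+1},\qquad
\Omega=(N-1)\,2^{E_{max}-p+1}.
\]
For real $r\ne0$, let $\ufp(r)$ be the largest power of two not
exceeding $|r|$, and let $\ufp(0)=0$. Set
$\ulp(r)=\max(2u\cdot\ufp(r),\,\omega)$. The binary format $\F$,
subnormals included, consists of $\pm\infty$ and the reals $f$ with
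$|f|\le\Omega$ and $f\in\ulp(f)\Z$. Every finite $f\in\F$ thus has the
form
\begin{equation}\label{eq:sig}
f=M_f\cdot\ulp(f),\qquad M_f\in\Z,\quad |M_f|\le N-1,
\end{equation}
and $M_f$ is its \emph{significand}.

Let $\RD(r)$ be the largest element of $\F$ that is at most $r$, and
$\RU(r)$ the smallest that is at least $r$. A rounding is
\emph{faithful}, written $\circ\in\FR$, if
$\circ(r)\in\{\RD(r),\RU(r)\}$ for all $r$. Such a rounding fixes every
element of $\F$ and never moves a number past one.

Dividing all of $\F$ by a power of two gives a format with the same
precision and a shifted exponent range. The quantities $\ufp$, $\ulp$,
$\omega$, and $\Omega$ scale along with it, and faithful roundings
remain faithful. We are therefore free to take any power of two as the
unit.

\subsection{Basic Properties of Floating-Point}

We need three textbook facts about the spacing of $\F$ (see,
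\emph{e.g.},~\cite{handbook}), which we prove for completeness.

\begin{lemma}\label{lem:basic}
Let $h\ge\omega$ be a power of two, $r$ a real with $|r|\le\Omega$, and
$\circ\in\FR$.
\begin{itemize}
\item[] \textup{(F1)} If $r\in h\Z$ and $|r|\le Nh$, then $r\in\F$.
\item[] \textup{(F2)} If $r\in\F$ and $|r|\ge Nh$, then $r\in2h\Z$.
\item[] \textup{(F3)} If $|r|<Nh$, then $|{\circ}(r)-r|<h$.
\end{itemize}
\end{lemma}

\begin{proof}
By definition, $\ulp(r)\le h$ if $|r|<Nh$, and $\ulp(r)\ge2h$ otherwise.
This gives (F2). It also gives (F1), since $\ulp(\pm Nh)=2h$ divides
$Nh$. The multiples of $\ulp(r)$ nearest to $r$ on either side have
magnitude at most $N\cdot\ulp(r)$, and at most $\Omega$ because
$\Omega\in\ulp(r)\Z$. They lie in $\F$ by (F1), which gives (F3).
\end{proof}

\subsection{Exactness Conditions for FastTwoSum}

As is customary, we establish the EFT through two properties.
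\begin{itemize}
\item[] \textbf{Property 1.} $x-a\in\F$.
\item[] \textbf{Property 2.} $\delta=a+b-x\in\F$.
\end{itemize}
If both hold and $\circ_2,\circ_3\in\FR$, then $z=x-a$ and
$y=\circ_3(\delta)=\delta$, so $x+y=a+b$.

\section{EFT Conditions for Faithful Rounding}\label{sec:faithful}

We now prove the main theorem of Park et al.~\cite[Theorem~2]{pln}.

\begin{theorem}\label{thm:main}
Let $p\ge2$, let $a,b\in\F$ be finite, and let $x=\circ_1(a+b)$,
$z=\circ_2(x-a)$, and $y=\circ_3(b-z)$. Suppose that
\begin{itemize}
\item[] (i) $\circ_1,\circ_2,\circ_3\in\FR$,
\item[] (ii) $|a+b|\le\Omega$,
\item[] (iii) $a\in\ulp(b)\Z$,
\item[] (iv) $b\in2u^2\cdot\ufp(a)\Z$.
\end{itemize}
Then Properties 1 and 2 hold, and hence $x+y=a+b$.
\end{theorem}

\begin{proof}
Let $s=a+b$. If $s\in\F$, then $x-a=b$ and $\delta=0$, so assume
$s\notin\F$.

Each operand is a multiple of both $\ulp(b)$ and $2u^2\cdot\ufp(a)$, by
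\eqref{eq:sig} and Conditions (iii) and (iv). Take the larger of these
two powers of two as the unit. Then $a$ and $b$ are integers,
$\omega\le\ulp(b)\le1$, and $\ulp(a)\le N$. By \eqref{eq:sig},
\[
|b|\le N-1\qquad\text{and}\qquad |s|\le (N-1)N+(N-1)<N^2 .
\]

The integer $s$ is not in $\F$, so (F1) forces $N<|s|\le\Omega$. Hence
every integer in $[-N,N]$ is in $\F$. In particular $|x|\ge N$, and $x$
is an even integer by (F2). Thus $\delta=s-x$ is an integer, and
$|\delta|<N$ by (F3) with $h=N$. This proves $\delta\in\F$. It remains
to consider the integer $x-a=b-\delta$.

\textbf{Case 1: $|s|<2N$.} By (F3) with $h=2$, we have $|\delta|\le1$.
So $|b-\delta|\le N$, and $x-a\in\F$.

\textbf{Case 2: $|s|\ge2N$.} Here $|a|\ge|s|-|b|>N$, so $a$ is even by
(F2). Then $x-a$ is even, and $|b-\delta|<2N\le\Omega$. By (F1) with
$h=2$, $x-a\in\F$.
\end{proof}

To see the parity step at work, take $p=3$, $a=28$, and $b=7$, for which
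the unit is already $1$. Rounding $s=35$ upward gives $x=40$. The
difference $x-a=12$ exceeds $N=8$, but it is even and hence
representable. The last operation returns $y=-5$, and $x+y=35$.

Park et al.\ reach Theorem~\ref{thm:main} by way of a symmetric
criterion for Property~2~\cite[Theorem~1]{pln}. Here that criterion is a
consequence.

\begin{corollary}\label{cor:sym}
Let $p\ge2$, let $a,b\in\F$ be finite, and let $x=\circ(a+b)$. Suppose
that
\begin{itemize}
\item[] (i) $\circ\in\FR$,
\item[] (ii) $|a+b|\le\Omega$,
\item[] (iii) $a\in2u^2\cdot\ufp(b)\Z$,
\item[] (iv) $b\in2u^2\cdot\ufp(a)\Z$.
\end{itemize}
Then $a+b-x\in\F$.
\end{corollary}

\begin{proof}
By symmetry, assume $|a|\ge|b|$. Then
$a\in\ulp(a)\Z\subseteq\ulp(b)\Z$, and Theorem~\ref{thm:main} applies.
\end{proof}

Neither modulus in Theorem~\ref{thm:main} can be halved. Let every
operation round upward, in a format whose exponent range contains the
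numbers below. The pair $a=1$, $b=N$ misses Condition (iii) by a factor
of two. It gives $x=z=N+2$ and $y=-2$, so $x+y\ne a+b$. The pair
$a=N^2$, $b=1$, a rescaling of an example in~\cite{pln}, misses
Condition (iv) by a factor of two. It gives $\delta=1-2N\notin\F$.

\section{EFT Conditions for Round-to-Odd}\label{sec:ro}

Round-to-odd ($\RO$) is the faithful rounding that sends $r\notin\F$ to
its finite neighbor with an odd significand. In particular, it sends
every $r>\Omega$ to $\Omega$ and every $r<-\Omega$ to $-\Omega$. For
this mode, a parity condition replaces Conditions (ii) and (iv) of
Theorem~\ref{thm:main}~\cite[Theorem~3]{pln}.

\begin{theorem}\label{thm:ro}
Let $p\ge2$, let $a,b\in\F$ be finite, and let $x=\RO(a+b)$,
$z=\circ_2(x-a)$, and $y=\circ_3(b-z)$. Suppose that
\begin{itemize}
\item[] (i) $\circ_2,\circ_3\in\FR$,
\item[] (ii) $a\in\ulp(b)\Z$,
\item[] (iii) $M_a$ is odd.
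\end{itemize}
Then Properties 1 and 2 hold, and hence $x+y=a+b$.
\end{theorem}

\begin{proof}
\textbf{Case 1: $|b|<\ulp(a)$.} No other element of $\F$ is at distance
less than $\ulp(a)$ from $a$. This is clear if $\ulp(a)=\omega$.
Otherwise $|a|$ is an odd multiple of $\ulp(a)$ and $\ufp(a)$ is an even
one, so $|a|-\ulp(a)\ge\ufp(a)$, and all finite elements of at least
this magnitude lie in $\ulp(a)\Z$. Thus $a$ equals $a+b$ or is its odd
neighbor. So $x-a=0$ and $\delta=b$.

\textbf{Case 2: $|b|\ge\ulp(a)$ and $|a+b|\le\Omega$.} We have
$\ulp(b)\ge2u\cdot\ulp(a)\ge4u^2\cdot\ufp(a)$. Hence
$b\in2u^2\cdot\ufp(a)\Z$, and Theorem~\ref{thm:main} applies.

\textbf{Case 3: $|a+b|>\Omega$.} By symmetry, assume $a+b>\Omega$, so
that $x=\Omega$. Then $x-a$ and $\delta$ are nonnegative multiples of
$\ulp(b)$ whose sum is $b$. Both lie in $\F$ by (F1) with $h=\ulp(b)$.
\end{proof}

\section{Application to Floating-Point Splitting}\label{sec:app}

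The ExtractScalar algorithm of Rump, Ogita, and Oishi~\cite{rump} runs
FastTwoSum on a constant $\sigma$ and an input $v$, and returns $z$ and
$y$ as the high and low parts of $v$. Theorem~\ref{thm:ro} yields its
round-to-odd variant~\cite[Theorem~4]{pln}.

\begin{theorem}\label{thm:extract}
Let $p\ge2$ and $k\in\Z$, let $\sigma,v\in\F$ be finite, and let
$x=\RO(\sigma+v)$, $v_h=\circ_2(x-\sigma)$, and
$v_\ell=\circ_3(v-v_h)$. Suppose that
\begin{itemize}
\item[] (i) $\circ_2,\circ_3\in\FR$,
\item[] (ii) $\sigma=2^k+\ulp(2^k)$ and $2^k\ge2\omega$,
\item[] (iii) $|v|\le2^k$.
\end{itemize}
Then $v_h\in\frac12\ulp(\sigma)\Z$ and $v=v_h+v_\ell$.
\end{theorem}

\begin{proof}
Since $\ulp(2^k)\le2^{k-1}$, we have $\ulp(\sigma)=\ulp(2^k)$, and
$M_\sigma$ is odd. Since $|v|<\sigma$, we have $\sigma\in\ulp(v)\Z$.
Theorem~\ref{thm:ro} now gives $v_h=x-\sigma$ and $v=v_h+v_\ell$.

All finite elements of $\F$ of magnitude at least $2^{k-1}$ lie in
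$\frac12\ulp(\sigma)\Z$. If $\sigma+v\ge2^{k-1}$, this applies to both
$x$ and $\sigma$, and so $v_h\in\frac12\ulp(\sigma)\Z$. Otherwise
$0<\sigma+v<2^{k-1}<|v|$. Then $\sigma+v\in\F$ by (F1) with
$h=\ulp(v)$, so $v_h=v\in\frac12\ulp(\sigma)\Z$.
\end{proof}

\section{Related Work}

The only earlier proof of the full Theorem~\ref{thm:main} that we know
of is the one by Park et al.~\cite{pln}. They take Property~1
from~\cite[Lemma~2]{jz}. For Property~2, they treat tiny sums in one
lemma and exponent differences up to $p$ in a second lemma, which rests
on~\cite[Lemma~1]{jz}. For larger differences they bound $\delta$ and
note that it is a multiple of $2u^2\cdot\ufp(a)$. Our treatment of
$\delta$ is this last argument, and the choice of unit makes it cover
every case at once. They also remark, after their proof, that $a+b$ fits
in $2p$ bits. We make that bound the starting point. The first two cases
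in our proof of Theorem~\ref{thm:ro} follow their Lemma~6.

We quote the results of Jeannerod and Zimmermann~\cite{jz} as they are
reported in~\cite{pln}. Their Lemma~2 gives Property~1 without Condition
(iv), so it applies to more operands than our argument for that property
does. Theorem~\ref{thm:main} does not need this generality. Proving
Property~2 \emph{first} gives $|\delta|<N$, which leaves only one bit of
$x-a$ to account for. Their Theorems 9--11 describe the output of
FastTwoSum under directed rounding as a $2p$-bit rounding of $a+b$. As
noted in~\cite{pln}, this gives another route to exactness for those
modes, with the work done inside those theorems.

Reasoning about FastTwoSum through integer significands goes back to
Dekker~\cite{dekker}. The closest argument to ours that we know of is by
Yang et al.~\cite[Lemma~3.1]{yang}. They prove the EFT under faithful
rounding when $a\in\ulp(b)\Z$ and $\ufp(a)\le\ufp(b)$, with unbounded
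exponents, by measuring in units of $\ulp(b)$ and examining the sign of
$a$, the parity of the sum, and the direction of rounding. Their
operands always satisfy $|s|<2N$, and Case~1 in the proof of
Theorem~\ref{thm:main} is a condensed form of their argument. The unit
$\max(\ulp(b),2u^2\cdot\ufp(a))$ and Case~2 carry the integer approach
to exponent differences as large as $2p-1$.

Boldo, Graillat, and Muller~\cite[Lemmas~2.5 and~2.6]{boldo} prove
Property~1 under faithful rounding when the exponent of $a$ is at least
that of $b$, and Property~2 when the exponents differ by at most $p-1$.
Chang et al.~\cite{flops} formalize the first of these in Lean for the
P3109 formats. According to~\cite{pln}, Linnainmaa~\cite{linnainmaa} had
already given a $2p$-bit condition for round-toward-zero and
round-to-odd, as well as the odd-significand condition for $|a|\ge|b|$
with unbounded exponents.

\section{Conclusion and Future Work}

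In the right unit, the conditions of Park et al.\ say that $b$ is a
$p$-bit integer and $a+b$ is a $2p$-bit integer. The first bound and a
parity check make the second operation of FastTwoSum exact, once the
second bound has made the rounding error representable. The proof never
orders the operands, inspects their signs, or separates subnormal
inputs. Since it uses only (F1)--(F3) and integer inequalities, it
should be easy to formalize. It would also be useful to know whether a
similar change of unit shortens the analysis of TwoSum under faithful
rounding.

\end{document}
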